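\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\NN}{\mathcal N}
\newcommand{\JJ}{\mathcal J}
\newcommand{\CC}{\mathcal C}
\newcommand{\eps}{\epsilon}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\f}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\m}{\mathbf m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sr}{\mathbf{sr}}
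\DeclareMathOperator{\supp}{supp}

\title{Optimal Restricted Isometry under High Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a fixed matrix, and let $R^{(\ell)}$ consist of all $N=\binom d\ell$ entrywise products of $\ell$ distinct columns of a random matrix $R$ with independent, bounded, centered entries of unit variance. Kasiviswanathan and Rudelson proved that $XR^{(\ell)}$ has the Restricted Isometry Property (RIP) of order $k$ when the stable rank of $X$ exceeds, up to a logarithm, $k^2$ for $\ell=2$ and $k^3$ for $\ell\ge3$. They left open whether linear dependence on $k$ is possible. We show that for every fixed $\ell$ and every $X$, stable rank of order $\eps^{-2}k\log(eN/k)$ suffices for distortion $\eps$. This is the requirement for a Gaussian matrix, with no additional logarithmic factor. Both this threshold and the exponent in our failure probability are optimal up to constants. The result follows from a Hanson-Wright inequality that holds uniformly over sparse vectors, for matrices whose rows are independent but need not be subgaussian with a dimension-free constant.
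\end{abstract}

\section{Introduction}

A matrix with $N$ columns has the Restricted Isometry Property (RIP) of order $k$ and distortion $\eps$ if it changes the length of each vector with at most $k$ nonzero coordinates by a factor between $1-\eps$ and $1+\eps$~\citep{CT05}. Such matrices permit stable recovery of sparse signals by convex programming~\citep{C08}. A normalized matrix with independent subgaussian entries has this property once its number of rows is of order $\eps^{-2}k\log(eN/k)$~\citep{BDDW08}.

\citet{KR19} studied what happens when the random measurements are mixed by an arbitrary fixed matrix $X$. For several models of a random matrix $R\in\R^{p\times d}$, they showed that $XR$ obeys the same bound, with the stable rank $\sr(X)=\|X\|_F^2/\|X\|^2$ in the role of the number of rows. The exception was the model motivated by word embeddings~\citep{AKSV18}. There $R$ is replaced by the matrix $R^{(\ell)}$ of all $N=\binom d\ell$ entrywise products of $\ell$ of its columns. For bounded entries and fixed $\ell$, the following table compares their Theorems 4.1 and 4.3 with the result of this paper.
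\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
 & Sufficient order of $\sr(X)$ & Failure probability\\
\hline
Earlier, $\ell=2$ & $\eps^{-2}k^2\log(d^2/k)$ & $\exp(-c\eps^2\sr(X)/k)$\\
Earlier, $\ell\ge3$ & $\eps^{-2}k^3\log(d^\ell/k)$ & $\exp(-c\eps^2\sr(X)/k^2)$\\
This paper, every $\ell$ & $\eps^{-2}k\log(eN/k)$ & $\exp(-c\min\{\eps^2,\eps/k^{1-1/\ell}\}\sr(X))$\\
\hline
\end{tabular}
\end{center}
Their Remark 4.4 raises the question of a bound linear in $k$, and suggests that a superlinear one might be necessary. We know of no later improvement for general $X$.

The related results either require subgaussian rows or have no mixing matrix. \citet{JLPY22} allow any $X$ and independent subgaussian rows. On $k$-sparse directions, however, the subgaussian norm of a row of $R^{(\ell)}$ can be a power of $k$ when $\ell\ge2$. If $X$ is the identity and the rows are identically distributed, the theory of bounded orthonormal systems applies, and gives $O(k\log^2(2k)\log N)$ rows at fixed distortion~\citep{RV08,HR16,BDJR21}. For sampled Fourier and Hadamard matrices, \citet{BIK26a} recently reached $O(k\log(2k)\log(eN/k))$, and the factor $\log(2k)$ cannot be removed for the full Walsh system~\citep{BLLMR23}. For the closely related Khatri-Rao sketches, \citet{BM26} embed a single $k$-dimensional subspace with $\eps^{-2}k$ rows times $\ell+1$ logarithmic factors. Without a mixing matrix, the squared norm is a sum of independent terms. With one, it is a quadratic form in which all pairs of rows can interact, and the number $p$ of rows may be arbitrarily large compared to $\sr(X)$.

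\smallskip
\noindent\textbf{Our Contributions.} We show that the Gaussian bound holds for $XR^{(\ell)}$, with no assumption on $X$ other than its stable rank.
\begin{itemize}
\item \emph{Hadamard products of any fixed order:} The matrix $XR^{(\ell)}$ has RIP with probability at least $1-\delta$ if
\[
\sr(X)=\Omega\left(\frac{k\log(eN/k)+\log(1/\delta)}{\eps^2}+\frac{k^{1-1/\ell}\log(1/\delta)}{\eps}\right)
\]
(see Theorem~\ref{thm:main}). Both entries in the last row of the table are optimal up to constants (see Proposition~\ref{prop:lower}).
\item \emph{Independent rows with dependent entries:} The same stable rank threshold holds for $XZ$ whenever $Z$ has bounded entries and independent, centered, isotropic rows whose sparse marginals have a bounded $24$th moment (see Theorem~\ref{thm:rows}). More generally, we bound the deviation of $Z^\top AZ$ on sparse vectors for every square matrix $A$ (see Theorem~\ref{thm:HW}).
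\item \emph{Unbounded entries:} If the entries of $R$ are only subgaussian, the dependence on $k$ remains linear. The price is a factor $\log^\ell(2pd/\delta)$ in the terms proportional to $1/\eps$ (see Corollary~\ref{cor:subg}).
\end{itemize}

A single sparse vector can be distorted with probability $\exp(-O(\eps\sr(X)/k^{1-1/\ell}))$, so a worst-case tail bound followed by a union bound cannot give a linear threshold. We apply the union bound only after removing the largest terms of each sum. This device is standard in covariance estimation~\citep{B99,ALPT10,MP12}. In our setting, the removed terms are products of a coordinate of $Z\w$ and a coordinate of a vector in the row space of $X$, and they have to be controlled for all choices of both vectors.

To describe the large coordinates of $Z\w$, we run mirror descent from large amplitudes to small ones, with a single potential paying for all steps. This technique is due to \citet{BIK26a,BIK26b}. We use it with the $p$-norm potential of \citet{GLS01} and the sample compression principle of \citet{LW86}. Two further steps handle the matrix $X$. First, a perceptron argument~\citep{N62} confines the rows that matter at each amplitude to one of very few sets, so that the descent bound becomes uniform over the row space and independent of $p$. Second, a chaining argument shows that the removed terms grow like the power $2/5$ of the rank. Since $2/5<1/2$, this estimate can be integrated over the spectrum without a logarithmic loss.

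\smallskip
\noindent\textbf{Applications.} We mention three direct consequences.
\begin{enumerate}
\item[\textbf{(1)}] \textbf{Word Sequence Embeddings.} The stable rank needed for linearly transformed cooccurrence embeddings to preserve norms drops from quadratic or cubic to linear in the length of the word sequence (Section~\ref{sec:word}).
\item[\textbf{(2)}] \textbf{Sparse Polynomials from Mixed Evaluations.} The vector $R^{(\ell)}\bu$ lists the values, at the rows of $R$, of the homogeneous multilinear polynomial with coefficient vector $\bu$. By Theorem~\ref{thm:main} and the recovery theorem of \citet{C08}, all such polynomials with $k$ terms can be stably recovered from $XR^{(\ell)}\bu$ when $\sr(X)=\Omega(k\log(eN/k))$.
\item[\textbf{(3)}] \textbf{Singular Values of Correlated Matrices.} With $k=N$, Theorem~\ref{thm:rows} places all singular values of $XZ$ in $(1\pm\eps)\|X\|_F$ when $\sr(X)=\Omega(N/\eps^2)$. Earlier bounds without logarithmic losses, which need fewer moments, treat $X$ equal to the identity~\citep{T18}, or the largest singular value when all entries of $Z$ are independent~\citep{V11}.
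\end{enumerate}

\section{Preliminaries}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and use $\odot$ for the entrywise product. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a random variable, $\|Y\|_{L_q}=(\E|Y|^q)^{1/q}$. For a vector $\bv$ and a real $t\ge1$, let
\[
\|\bv\|_{t,1}=\max_{|I|\le t}\sum_{i\in I}|v_i|,\qquad
\|\bv\|_{t,2}=\max_{|I|\le t}\Big(\sum_{i\in I}v_i^2\Big)^{1/2}.
\]
For integers $1\le k\le N$, let $\Sigma_k$ be the set of unit vectors in $\R^N$ with at most $k$ nonzero coordinates, let $\CC$ be its convex hull, and put
\[
s_0=k\log(eN/k).
\]
Logarithms are natural. The letters $C,c$, with or without subscripts or primes, are positive absolute constants that may differ between occurrences.

\smallskip
\noindent\textbf{Restricted Isometry.} The matrix $X$ is always nonzero, and we use the normalization of \citet{KR19}.
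\begin{definition}[RIP Condition]
The product $XZ$ satisfies $(k,\eps)$-RIP if $\big|\,\|XZ\bu\|-\|X\|_F\big|\le\eps\|X\|_F$ for all $\bu\in\Sigma_k$.
\end{definition}

\noindent\textbf{Nets.} The unit sphere of $\R^m$ has a $1/2$-net with at most $5^m$ points, and the supremum of a seminorm over the sphere is at most twice its maximum over the net. Taking one such net for each support, we fix a set $\NN\subset\Sigma_k$ with
\begin{equation}\label{eq:net}
|\NN|\le\binom Nk5^k\le e^{3s_0},\qquad \sup_{\Sigma_k}\phi\le2\max_{\NN}\phi\quad\text{for every seminorm }\phi.
\end{equation}
Sudakov's inequality states that a bounded set $T\subset\R^m$ contains an $\eta$-net whose cardinality has logarithm at most $C\eta^{-2}(\E\sup_{\x\in T}\ip\g\x)^2$, where $\g$ is standard Gaussian. See \citet{V18} for these facts.

\smallskip
\noindent\textbf{Two Elementary Bounds.} If $Y\ge0$ and $\E e^Y\le e^a$, then $\Pr[Y>a+x]\le e^{-x}$, and hence
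\begin{equation}\label{eq:exp}
\|Y\|_{L_q}\le a+q\qquad(q\ge1).
\end{equation}
Summing a geometric series gives
\begin{equation}\label{eq:geom}
\sum_{n\in\ZZ}e^{-a|n|}\le\exp(4e^{-a})\qquad(a\ge1).
\end{equation}

\section{Restricted Isometry of $XZ$ with Independent Rows in $Z$}\label{sec:rows}

In this section we allow arbitrary dependence within each row of the random matrix. Proofs of the intermediate statements are in Appendix~\ref{app:rows}.

\begin{definition}[Regular Rows]
Let $B,K,\psi>0$. A $p\times N$ random matrix $Z$ is $(B,K,\psi)$-regular of order $k$ if its rows $\z_1,\dots,\z_p$ are independent and centered, and for all $i\in[p]$ and $\bu\in\Sigma_k$,
\[
\|\z_i\|_\infty\le B\ \text{ almost surely},\qquad
\|\ip{\z_i}\bu\|_{L_{24}}\le K,\qquad
\E\exp(\ip{\z_i}\bu^2/\psi^2)\le2.
\]
\end{definition}
By convexity, the last two bounds extend to all $\bu\in\CC$. The third is no restriction, since the first implies it with $\psi^2=2kB^2$. A smaller $\psi$ serves only to improve the failure probability. We have not tried to optimize the exponent $24$.

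For a $p\times p$ matrix $A$, define
\[
\Delta(A)=\sup_{\bu,\w\in\Sigma_k}\big|\ip{Z\w}{AZ\bu}-\E\ip{Z\w}{AZ\bu}\big|.
\]

\begin{theorem}[Uniform Hanson-Wright Inequality]\label{thm:HW}
Let $Z$ be $(B,K,\psi)$-regular of order $k$. For every $p\times p$ matrix $A$ and every $h\ge1$,
\[
\|\Delta(A)\|_{L_h}\le CK^2\Big(\|A\|_F\sqrt{s_0+h}+\|A\|(s_0+h)\Big)+C\|A\|\big(B^2s_0+\psi^2h\big).
\]
\end{theorem}

The scalar Hanson-Wright inequality~\citep{RV13} and a union bound give the first term with $\psi^2$ in place of $K^2$. In Theorem~\ref{thm:HW}, the subgaussian parameter multiplies neither $\|A\|_F$ nor $s_0$.

\begin{theorem}\label{thm:rows}
Let $X$ be an $n\times p$ matrix. Let $Z$ be $(B,K,\psi)$-regular of order $k$, with $\E[\z_i\z_i^\top]=\mathbb I_N$ for all $i$. Let $\eps,\delta\in(0,1)$, and suppose that
\[
\sr(X)\ge\frac{CK^4}{\eps^2}\Big(s_0+\log\frac1\delta\Big)+\frac C\eps\Big(B^2s_0+\psi^2\log\frac e\delta\Big).
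\]
Then $XZ$ satisfies $(k,\eps)$-RIP with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Take $A=X^\top X$ and $h=\log(e/\delta)$. Then $\|A\|=\|X\|^2$ and $\|A\|_F\le\|X\|\|X\|_F$. Isotropy gives $K\ge1$ and $\E\|XZ\bu\|^2=\|X\|_F^2$ for $\bu\in\Sigma_k$. By Markov's inequality, $\Delta(A)\le e\|\Delta(A)\|_{L_h}$ with probability at least $1-\delta$. On this event, Theorem~\ref{thm:HW} yields
\[
\sup_{\bu\in\Sigma_k}\left|\frac{\|XZ\bu\|^2}{\|X\|_F^2}-1\right|
\le C_1K^2\sqrt{\frac{s_0+h}{\sr(X)}}+C_1\frac{K^2(s_0+h)+B^2s_0+\psi^2h}{\sr(X)}\le\eps
\]
if $C$ is large enough. Finally, $|a-1|\le|a^2-1|$ for $a\ge0$.
\end{proof}

We turn to Theorem~\ref{thm:HW}. Dividing $Z$, $B$ and $\psi$ by $K$, we may assume that $K=1$. For the rest of this section and in Appendix~\ref{app:rows}, we make this assumption, fix $h\ge1$, and write
\[
s=s_0+h,\qquad \Gamma=(B^2s_0+\psi^2h)^{1/2}.
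\]
The proof has three ingredients.

\smallskip
\noindent\textbf{(a) Removing the Largest Terms.} Apart from its $t$ largest terms, a sum of independent variables is controlled by second moments, uniformly over $e^{O(t)}$ sums.

\begin{lemma}\label{lem:bulk}
Let $t\ge1$ and $1\le q\le4t$. Let $\Xi$ be a family of at most $e^{10t}$ random vectors in $\R^p$. Suppose that each $\xi\in\Xi$ has independent coordinates and $\sum_i\E\xi_i^2\le\sigma^2$. Then
\[
\Big\|\max_{\xi\in\Xi}\Big|\sum_i(\xi_i-\E\xi_i)\Big|\Big\|_{L_q}\le C\sigma\sqrt t+C\Big\|\max_{\xi\in\Xi}\|\xi\|_{t,1}\Big\|_{L_{2q}}.
\]
\end{lemma}

\noindent\textbf{(b) Coordinates with a Large Product.} The central estimate bounds the mass of $Z\w$ on the coordinates where $M^\top\x\odot Z\w$ is large. It is uniform in both $\x$ and $\w$, and does not involve the dimensions of $M$.

\begin{proposition}\label{prop:peaks}
Let $t\ge1$, and let $M$ be a matrix with columns $\m_1,\dots,\m_p$ such that $\|M\|\le1$ and $\sum_i\|\m_i\|^6\le t$. Define $W\ge0$ by
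\[
W^2=\sup_{\|\x\|\le1,\ \w\in\Sigma_k}\ \sum_{i=1}^p\ip{\z_i}\w^2\,\mathbf 1\big\{|\ip{\m_i}\x\ip{\z_i}\w|>t^{-1/2}\big\}.
\]
Then $\|W^2\|_{L_q}\le C(t+B^2s_0+\psi^2q)$ for all $q\ge1$.
\end{proposition}

\noindent\textbf{(c) Largest Terms of the Bilinear Form.} From Proposition~\ref{prop:peaks}, chaining and integration over the singular values of $A$ give the following bound.

\begin{lemma}\label{lem:head}
Let $Z'$ have the same law as $Z$, with any joint distribution of the two. For a $p\times p$ matrix $A$, let
$H(A)=\sup_{\bu,\w\in\Sigma_k}\|AZ'\bu\odot Z\w\|_{s,1}$. Then
\[
\|H(A)\|_{L_{2h}}\le C\big(\|A\|_F\sqrt s+\|A\|(s+\Gamma^2)\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:HW}]
Fix $F>0$, and set
\[
\mathcal A=\{A:\|A\|\le1,\ \|A\|_F\le F\},\qquad
\Lambda=\sup_{A\in\mathcal A}\|\Delta(A)\|_{L_h},\qquad
\Theta=F\sqrt s+s+\Gamma^2.
\]
Since $Z$ is bounded, $\Lambda$ is finite. By homogeneity it suffices to show $\Lambda\le C\Theta$. Let $A\in\mathcal A$, and let $D$ be its diagonal part. Both $D$ and $A^\top A$ belong to $\mathcal A$.

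For $\bu,\w\in\NN$, the vector $\xi=DZ\bu\odot Z\w$ has independent coordinates, and $\sum_i\E\xi_i^2\le F^2$ by the Cauchy-Schwarz inequality and the moment assumption. Apply~\eqref{eq:net} in each variable, Lemma~\ref{lem:bulk} with $t=s$ and $q=h$, and Lemma~\ref{lem:head} with $Z'=Z$. This gives $\|\Delta(D)\|_{L_h}\le C\Theta$.

For the off-diagonal part, let $Z'$ be an independent copy of $Z$, and put $S=\sup_{\bu,\w\in\Sigma_k}|\ip{Z\w}{AZ'\bu}|$. The usual decoupling argument gives $\|\Delta(A-D)\|_{L_h}\le4\|S\|_{L_h}$. Indeed, $Z^\top(A-D)Z$ has mean zero, and it is four times the average of $\sum_{i\in I,j\notin I}A_{ij}\z_i\z_j^\top$ over all $I\subset[p]$. For fixed $I$, this sum has the same law as $\sum_{i\in I,j\notin I}A_{ij}\z_i(\z'_j)^\top$. The latter is the conditional expectation of $Z^\top AZ'$ given $(\z_i)_{i\in I}$ and $(\z_j')_{j\notin I}$, so Jensen's inequality applies.

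Condition on $Z'$ and let $\sigma=\sup_{\bu\in\Sigma_k}\|AZ'\bu\|$. Lemma~\ref{lem:bulk} applies with this $\sigma$ to the vectors $AZ'\bu\odot Z\w$, for $\bu,\w\in\NN$. Using~\eqref{eq:net}, integrating over $Z'$, and invoking Lemma~\ref{lem:head}, we obtain
\[
\|S\|_{L_h}\le C\sqrt s\,\|\sigma\|_{L_h}+C\|H(A)\|_{L_{2h}}\le C\sqrt s\,\|\sigma\|_{L_h}+C\Theta.
\]
For $\bu\in\Sigma_k$, the coordinates of $Z\bu$ are independent and centered with variance at most $1$. Thus $\E\|AZ\bu\|^2\le F^2$, and $\sup_{\bu\in\Sigma_k}\|AZ\bu\|^2\le F^2+\Delta(A^\top A)$. It follows that $\|\sigma\|_{L_h}\le F+\sqrt\Lambda$. Adding the two parts and taking the supremum over $A\in\mathcal A$ gives
\[
\Lambda\le C\Theta+C\sqrt{s\Lambda}\le C'\Theta+\Lambda/2,
\]
which proves the theorem.
\end{proof}

\section{Restricted Isometry of $XR^{(\ell)}$ under Linear Stable Rank}\label{sec:had}

We now apply the preceding results to the Hadamard-product model of \citet{AKSV18}. Proofs omitted here are in Appendix~\ref{app:had}.

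\begin{definition}[$\ell$-way Column Hadamard-product]
Let $R$ be a $p\times d$ matrix, $1\le\ell\le d$, and $N=\binom d\ell$. The $p\times N$ matrix $R^{(\ell)}$ has columns indexed by the $\ell$-element sets $S\subset[d]$, and entries $R^{(\ell)}_{iS}=\prod_{j\in S}R_{ij}$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $X$ be an $n\times p$ matrix. Let $R$ be a $p\times d$ matrix with independent entries such that $\E[R_{ij}]=0$, $\E[R_{ij}^2]=1$, $|R_{ij}|\le\tau$ almost surely, and $\|R_{ij}\|_{L_{24}}\le\kappa$ (one may always take $\kappa=\tau$). Let $1\le\ell\le d$, $1\le k\le N=\binom d\ell$, and $\eps,\delta\in(0,1)$. If
\begin{equation}\label{eq:main}
\sr(X)\ge\frac{C(5\kappa)^{4\ell}}{\eps^2}\Big(k\log\frac{eN}k+\log\frac1\delta\Big)
+\frac{C\tau^{2\ell}}{\eps}\Big(k\log\frac{eN}k+k^{1-1/\ell}\log\frac1\delta\Big),
\end{equation}
then with probability at least $1-\delta$ the matrix $XR^{(\ell)}$ satisfies $(k,\eps)$-RIP, that is,
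\[
\forall\bu\in\Sigma_k,\quad(1-\eps)\|X\|_F\le\|XR^{(\ell)}\bu\|\le(1+\eps)\|X\|_F.
\]
In particular, if $\sr(X)\ge C'(5\tau)^{4\ell}\eps^{-2}k\log(eN/k)$, then this holds with probability at least
\begin{equation}\label{eq:prob}
1-\exp\Big(-\frac{c\,\sr(X)}{(5\tau)^{4\ell}}\min\Big\{\eps^2,\frac{\eps}{k^{1-1/\ell}}\Big\}\Big).
\end{equation}
\end{theorem}

To use Theorem~\ref{thm:rows}, we need the parameters $K$ and $\psi$ of a row. The second estimate below extends Lemma 4.2 of \citet{KR19} from $\ell=2$ to all $\ell$. For $\ell\ge3$, they used the bound $\psi^2=O(\tau^{2\ell}k)$. See \citet{BJ04} for related tail estimates for sparse chaoses.

\begin{lemma}\label{lem:chaos}
Let $\xi_1,\dots,\xi_d$ be independent and centered, with $|\xi_j|\le\tau$ and $\|\xi_j\|_{L_{24}}\le\kappa$. Let $y=\sum_{|S|=\ell}u_S\prod_{j\in S}\xi_j$. Then $\|y\|_{L_{24}}\le(5\kappa)^\ell\|\bu\|$. If $\bu\in\Sigma_k$, then also $\E\exp(y^2/\psi^2)\le2$ for $\psi^2=4e\tau^{2\ell}k^{1-1/\ell}$.
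\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rows of $R^{(\ell)}$ are independent and centered. They are isotropic, because distinct multilinear monomials in the entries of a row of $R$ are orthonormal. By Lemma~\ref{lem:chaos}, the matrix $R^{(\ell)}$ is regular of order $k$ with
\[
B=\tau^\ell,\qquad K=(5\kappa)^\ell,\qquad\psi^2=4e\tau^{2\ell}k^{1-1/\ell}.
\]
Since $\psi^2\le4eB^2s_0$, condition~\eqref{eq:main} implies the hypothesis of Theorem~\ref{thm:rows}. For the last assertion, take $\kappa=\tau\ge1$, and let $\delta$ be the exponential in~\eqref{eq:prob}.
\end{proof}

\noindent\textbf{Optimality.} For fixed $\ell$ and $\tau$, the threshold on $\sr(X)$ and the exponent in~\eqref{eq:prob} can be improved only by constant factors.

\begin{proposition}\label{prop:lower}
Let $X=\mathbb I_r$, so that $\sr(X)=r$, and let $R$ be an $r\times d$ matrix of independent uniform signs. Let $2\le k\le N$ and $0<\eps\le1/12$. Denote by $\delta_*$ the probability that $XR^{(\ell)}$ fails $(k,\eps)$-RIP.
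\begin{enumerate}
\item[(i)] If $r\le c\,\eps^{-2}k\log(eN/k)$, then $\delta_*\ge c$.
\item[(ii)] If $r\ge2\cdot5^{4\ell}\eps^{-2}k$, then $\delta_*\ge\exp(-C\ell^2r\min\{\eps^2,\eps/k^{1-1/\ell}\})$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Unbounded Entries.} In~\eqref{eq:main}, the bound $\tau$ appears only in the term proportional to $1/\eps$. A truncation therefore leaves the other term intact.

\begin{corollary}\label{cor:subg}
Let the entries of $R$ be independent, centered, of unit variance, and satisfy $\E\exp(R_{ij}^2/\beta^2)\le2$. If~\eqref{eq:main} holds with $\kappa=C_1\beta$ and $\tau=\beta\sqrt{\log(2pd/\delta)}$, then $XR^{(\ell)}$ satisfies $(k,\eps)$-RIP with probability at least $1-2\delta$.
\end{corollary}

\begin{remark}
We do not claim optimality for the dependence on $\ell$, $\tau$ and $\kappa$ in Theorem~\ref{thm:main}, or for the logarithmic factor in Corollary~\ref{cor:subg}.
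\end{remark}

\subsection{Application to Word Sequence Embeddings}\label{sec:word}

Let the columns of $V\in\R^{p\times d}$ be the vectors assigned to $d$ words. A sequence of at most $k$ words is represented by $L$ blocks, the $\ell$th of which counts its unordered groups of $\ell$ consecutive words, assumed distinct. Each block has at most $k$ nonzero entries. The linearly transformed DisC embedding of \citet{KR19} multiplies this vector by the block-diagonal matrix with blocks $X^{(\ell)}V^{(\ell)}$, where $X^{(1)},\dots,X^{(L)}$ are fixed matrices.

Suppose that $V$ is distributed as in Theorem~\ref{thm:main}. Suppose also that each $X^{(\ell)}$ has unit Frobenius norm and satisfies~\eqref{eq:main} with $N=\binom d\ell\ge k$. Take a union bound over $\ell$ and add the squared norms of the blocks. With probability at least $1-L\delta$, the embedding preserves within a factor $1\pm\eps$ the norm of every vector with at most $k$ nonzero entries per block. Replacing $k$ by $2k$ covers differences of two representations. Restricted isometry is the property behind the classification guarantee in Corollary 4.5 of \citet{KR19}, where it was obtained under quadratic and cubic stable rank assumptions.

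\appendix

\section{Missing Details from Section~\ref{sec:rows}}\label{app:rows}

Recall that $K=1$, $s=s_0+h$, and $\Gamma^2=B^2s_0+\psi^2h$.

\subsection{Removing the Largest Terms}

\begin{proof}[Proof of Lemma~\ref{lem:bulk}]
We may assume $\sigma>0$. Let $b=\sigma/\sqrt t$ and $\xi_i'=\xi_i\mathbf 1\{|\xi_i|\le b\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E\exp\Big(\pm\frac1b\sum_i(\xi_i'-\E\xi_i')\Big)\le e^{\sigma^2/b^2}=e^t.
\]
Sum over both signs and over $\Xi$. By~\eqref{eq:exp}, the $L_q$ norm of $\max_\xi|\sum_i(\xi_i'-\E\xi_i')|$ is at most $Cbt=C\sigma\sqrt t$. Also, $\sum_i\E|\xi_i-\xi_i'|\le\sigma^2/b=\sigma\sqrt t$.

Let $n(\xi)$ count the coordinates with $|\xi_i|>b$. It is a sum of independent indicators with mean at most $t$, so $\E e^{n(\xi)}\le e^{2t}$. By~\eqref{eq:exp}, $\|\max_\xi n(\xi)\|_{L_{2q}}\le20t$. Splitting these coordinates into groups of at most $\lfloor t\rfloor$ gives
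\[
\sum_i|\xi_i-\xi_i'|\le(1+2n(\xi)/t)\,\|\xi\|_{t,1}.
\]
The Cauchy-Schwarz inequality completes the proof.
\end{proof}

\subsection{Coordinates with a Large Product}

We need two deterministic lemmas. The first covers the sets on which $M^\top\x$ is not small. As the threshold decreases, the covering sets are allowed to grow, while the bound on their number decreases.

\begin{lemma}\label{lem:cover}
Let $M$ and $t$ be as in Proposition~\ref{prop:peaks}, and let $\lambda\ge1$. There is a nonempty family $\JJ$ of subsets of $[p]$, with
\[
\log|\JJ|\le Ct\lambda^{-3}\qquad\text{and}\qquad\max_{J\in\JJ}|J|\le17t\lambda^{18},
\]
such that whenever $\|\x\|\le1$, the set $\{i:|\ip{\m_i}\x|>1/(\lambda\sqrt t)\}$ is contained in a member of $\JJ$.
\end{lemma}
\begin{proof}
Put $a_i=\|\m_i\|^2$ and $\eta=1/(2\lambda\sqrt t)$. Let $J_*=\{i:a_i>\lambda^{-6}\}$ and $I=\{i:0<a_i\le\lambda^{-6}\}$. Since $\sum_ia_i^3\le t$, we have $|J_*|\le t\lambda^{18}$. For $\nu\in\ZZ^I$, define
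\[
\x_\nu=\eta\sum_{i\in I}\frac{\nu_i}{a_i}\m_i,\qquad J_\nu=J_*\cup\{i:|\ip{\m_i}{\x_\nu}|>\eta\}.
\]
Let $\JJ$ consist of the sets $J_\nu$ for which $\sum_{i\in I}|\nu_i|/a_i\le\eta^{-2}$ and $\|\x_\nu\|\le2$. As $\|M\|\le1$, each has at most $t\lambda^{18}+4\eta^{-2}\le17t\lambda^{18}$ elements.

Given $\|\x\|\le1$, start from $\nu=0$. While some $i\in I$ has $|\ip{\m_i}{\x-\x_\nu}|>\eta$, add the sign of this inner product to $\nu_i$. The step lowers $\|\x-\x_\nu\|^2$ by more than $2\eta^2/a_i-\eta^2/a_i=\eta^2/a_i$. Hence the process stops, with $\sum_i|\nu_i|/a_i\le\eta^{-2}$ and $\|\x-\x_\nu\|\le1$, so that $J_\nu\in\JJ$. If $|\ip{\m_i}\x|>2\eta$, then either $i\in J_*$, or $i\in I$ and $|\ip{\m_i}{\x_\nu}|>\eta$. This proves the covering property.

For $i\in I$ we have $\lambda^{-5}/a_i\ge a_i^{-1/6}\ge1$. Therefore, by~\eqref{eq:geom},
\[
|\JJ|\le\sum_{\nu\in\ZZ^I}\exp\Big(\lambda^{-5}\Big(\eta^{-2}-\sum_{i\in I}\frac{|\nu_i|}{a_i}\Big)\Big)
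\le\exp\Big(4t\lambda^{-3}+4\sum_{i\in I}e^{-a_i^{-1/6}}\Big).
\]
Since $e^{-a^{-1/6}}\le Ca^4$ for $a>0$, the last sum is at most $C\lambda^{-6}\sum_ia_i^3\le Ct\lambda^{-6}$.
\end{proof}

The second lemma is the standard potential inequality for mirror descent, specialized to $\CC$.

\begin{lemma}\label{lem:potential}
There is a continuous map $\omega:\R^N\to\CC$, depending only on $N$ and $k$, with the following property. For each $\w\in\Sigma_k$ there is a function $P_\w:\R^N\to[0,\infty)$ such that $P_\w(0)\le es_0$ and, for all $\f,\g\in\R^N$,
\[
P_\w(\f+\g)\le P_\w(\f)-\ip{\w-\omega(\f)}\g+\tfrac12\|\g\|_\infty^2.
\]
\end{lemma}
\begin{proof}
Let $b=2\log(eN/k)\ge2$, let $a=b/(b-1)\in(1,2]$, and put $\Psi(\bv)=\frac{b-1}2N^{2/b}\|\bv\|_a^2$. The inequality of \citet{BCL94} states that
\[
\tfrac12\big(\|\x+\y\|_a^2+\|\x-\y\|_a^2\big)\ge\|\x\|_a^2+(a-1)\|\y\|_a^2.
\]
Since $(a-1)(b-1)=1$ and $\|\y\|_1\le N^{1/b}\|\y\|_a$, the function $\Psi$ is $1$-strongly convex with respect to $\|\cdot\|_1$. For $\w\in\Sigma_k$, H\"older's inequality gives $\|\w\|_a^2\le k^{1-2/b}$, so $\Psi(\w)\le\frac b2k(N/k)^{2/b}\le es_0$.

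Let $\Phi(\f)=\max_{\bv\in\CC}(\ip\bv\f-\Psi(\bv))$, and let $\omega(\f)$ be the maximizer. It is unique, hence continuous in $\f$. By strong convexity, every $\bv\in\CC$ satisfies
\[
\ip\bv{\f+\g}-\Psi(\bv)\le\Phi(\f)-\tfrac12\|\bv-\omega(\f)\|_1^2+\ip\bv\g
\le\Phi(\f)+\ip{\omega(\f)}\g+\tfrac12\|\g\|_\infty^2.
\]
Thus the right side bounds $\Phi(\f+\g)$. As $\Phi(0)=0$, the function $P_\w(\f)=\Phi(\f)+\Psi(\w)-\ip\w\f$ has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:peaks}]
Fix an integer $j_*\ge1$ with $2^{j_*}\ge B\sqrt k$. All levels $j$ and $m$ below lie in $[j_*]$. Let $\JJ_j$ be the family from Lemma~\ref{lem:cover} with $\lambda=2^{j+2}$, so that
\begin{equation}\label{eq:families}
\log|\JJ_j|\le Ct\,8^{-j},\qquad\max_{J\in\JJ_j}|J|\le Ct\,2^{18j}.
\end{equation}
Define
\[
\mu_j=\max\Big\{j,\frac{4^j}{8\psi^2}\Big\},\qquad
\alpha_j=\frac{4^j}{\mu_j}=\min\Big\{\frac{4^j}j,\,8\psi^2\Big\},\qquad
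\pi_j=\min\big\{2^{-24j},\,2e^{-4^j/\psi^2}\big\},
\]
and $\alpha_0=0$. The sequence $\alpha_j$ is nondecreasing. By Markov's inequality, $\Pr[|\ip{\z_i}\bv|>2^j]\le\pi_j$ for every fixed $\bv\in\CC$. Moreover,
\begin{equation}\label{eq:pi}
\pi_je^{\mu_j}\le2\cdot2^{-21j}.
\end{equation}
If $\mu_j=j$, this follows from $\pi_j\le2^{-24j}$. Otherwise it follows from $\pi_j\le(2^{-24j})^{7/8}(2e^{-4^j/\psi^2})^{1/8}$.

\smallskip
\noindent\emph{Step 1: Records.} An \emph{$m$-record} is a deterministic sequence $(J_j,\nu_j,G_j)_{j\ge m}$ with the following properties. Each $J_j$ belongs to $\JJ_j$, each $\nu_j\in\ZZ^p$ is supported in $J_j$, and $G_j\subset J_j$. All the sets $G_j$ and $\supp(\nu_j)$, for $j\ge m$, are pairwise disjoint. We call the record \emph{realized} if
\begin{equation}\label{eq:realized}
|\ip{\z_i}{\omega(\f_j)}|>2^j\quad\text{for all }j\ge m\text{ and }i\in G_j,\qquad\text{where }\ \f_j=B^{-2}\sum_{j'\ge j}2^{j'}Z^\top\nu_{j'}.
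\end{equation}
Conditioning on the rows indexed by the supports of the $\nu_j$ fixes all the vectors $\omega(\f_j)\in\CC$. The rows indexed by the sets $G_j$ are distinct, and are not among those conditioned on. Hence a given record is realized with probability at most $\prod_{j\ge m}\pi_j^{|G_j|}$.

Let $Y_m$ be the supremum of
\[
\sum_{j\ge m}\big(\mu_j|G_j|-15j\|\nu_j\|_1\big)
\]
over the realized $m$-records. A record with all $G_j$ empty and all $\nu_j$ zero is always realized, so $Y_m\ge0$. We bound $e^{Y_m}$ by a sum over realized records, take expectations, and then drop the disjointness constraint. This gives
\[
\E e^{Y_m}\le\prod_{j\ge m}\ \sum_{J\in\JJ_j}(1+\pi_je^{\mu_j})^{|J|}\Big(\sum_{n\in\ZZ}e^{-15j|n|}\Big)^{|J|}
\le\prod_{j\ge m}\ \sum_{J\in\JJ_j}\exp\big(6\cdot2^{-21j}|J|\big),
\]
where we used~\eqref{eq:pi}, \eqref{eq:geom}, and $e^{-15}\le2^{-21}$. By~\eqref{eq:families}, the right side is at most $\exp(Ct\,8^{-m})$. So~\eqref{eq:exp} yields
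\begin{equation}\label{eq:Ym}
\|Y_m\|_{L_q}\le Ct\,8^{-m}+q.
\end{equation}

\smallskip
\noindent\emph{Step 2: Every pair $(\x,\w)$ produces a realized record.} Fix a realization of $Z$ with entries bounded by $B$, a vector $\x$ with $\|\x\|\le1$, and $\w\in\Sigma_k$. Write $y_i=\ip{\z_i}\w$, and let
\[
E=\{i:|\ip{\m_i}\x\,y_i|>t^{-1/2}\},\qquad E_j=\{i\in E:2^{j+1}<|y_i|\le2^{j+2}\}.
\]
An index $i\in E$ with $|y_i|\le4$ has $|\ip{\m_i}\x|>1/(4\sqrt t)$. Since $\|M^\top\x\|\le1$, there are at most $16t$ such indices. Every other index in $E$ lies in exactly one $E_j$, because $|y_i|\le B\sqrt k$. Thus
\begin{equation}\label{eq:levels}
\sum_{i\in E}y_i^2\le256t+16\sum_j4^j|E_j|.
\end{equation}
For $i\in E_j$ we have $|\ip{\m_i}\x|>1/(2^{j+2}\sqrt t)$. We can therefore choose $J_j\in\JJ_j$ containing $E_j$.

Start with $\f=0$, and process the levels in the order $j=j_*,\dots,1$, without resetting $\f$. At level $j$, as long as some $i\in E_j$ satisfies $|\ip{\z_i}{\w-\omega(\f)}|>2^j$, add $\pm2^jB^{-2}\z_i$ to $\f$, with the sign of this inner product. By Lemma~\ref{lem:potential}, the step lowers $P_\w(\f)$ by at least $4^j/(2B^2)$. So the process terminates. Let the $i$th coordinate of $\nu_j$ be the sum of the signs used with row $i$ at level $j$. Then $\supp(\nu_j)\subset E_j$, and
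\begin{equation}\label{eq:budget}
\sum_j4^j\|\nu_j\|_1\le2B^2P_\w(0)\le2eB^2s_0.
\end{equation}
When level $j$ ends, $\f$ equals the vector $\f_j$ in~\eqref{eq:realized}, and each $i\in E_j$ satisfies $|\ip{\z_i}{\omega(\f_j)}|\ge|y_i|-2^j>2^j$. Set $G_j=E_j\setminus\supp(\nu_j)$. Then $(J_j,\nu_j,G_j)_{j\ge m}$ is a realized $m$-record for every $m$.

\smallskip
\noindent\emph{Step 3: Summing over levels.} Let $Y=\sum_m(\alpha_m-\alpha_{m-1})Y_m$. Evaluating each $Y_m$ on the record from Step 2 and exchanging the order of summation, we get
\[
Y\ge\sum_j\alpha_j\big(\mu_j|G_j|-15j\|\nu_j\|_1\big)\ge\sum_j4^j|G_j|-15\sum_j4^j\|\nu_j\|_1.
\]
Since $|E_j|\le|G_j|+\|\nu_j\|_1$, inequalities~\eqref{eq:levels} and~\eqref{eq:budget} imply $\sum_{i\in E}y_i^2\le C(t+B^2s_0+Y)$. The right side does not depend on $\x$ or $\w$, so it bounds $W^2$. Finally, by~\eqref{eq:Ym},
\[
\|Y\|_{L_q}\le\sum_m(\alpha_m-\alpha_{m-1})(Ct\,8^{-m}+q)\le Ct\sum_m2^{-m}+\alpha_{j_*}q\le Ct+8\psi^2q.\qedhere
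\]
\end{proof}

\subsection{Largest Terms of the Bilinear Form}

We first treat matrices whose nonzero singular values all equal $1$. Let $r\ge s$ be real, put $\rho=r/s$, and let $U,V\in\R^{m\times p}$ have orthonormal rows, where $m\le r$.

The squared column norms of $U$ are at most $1$ and sum to at most $r$. Hence, for $s\le t\le r$, the matrix $M=(t/r)^{1/6}U$ satisfies the hypotheses of Proposition~\ref{prop:peaks}. Write $W_t$ for the resulting variable $W$. Taking $q=4h$ gives
\begin{equation}\label{eq:Wt}
\|W_t\|_{L_{8h}}\le C(\sqrt t+\Gamma).
\end{equation}
Split the coordinates of $U^\top\x\odot Z\w$ at the threshold $r^{1/6}t^{-2/3}\|\x\|$, and apply the Cauchy-Schwarz inequality to those above it in absolute value. For all $\x\in\R^m$, $\w\in\Sigma_k$ and $a\ge1$, this gives
\begin{equation}\label{eq:split}
\|U^\top\x\odot Z\w\|_{a,1}\le a\,r^{1/6}t^{-2/3}\|\x\|+\|U^\top\x\|_{a,2}\,W_t.
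\end{equation}

\begin{lemma}\label{lem:spread}
With $U$, $V$, $r$ and $\rho$ as above,
\begin{align}
\Big\|\sup_{\bu\in\Sigma_k}\|VZ\bu\|\Big\|_{L_{4h}}&\le C(\sqrt r+\Gamma),\label{eq:norm}\\
\Big\|\sup_{\bu\in\Sigma_k}\|U^\top VZ\bu\|_{s,2}\Big\|_{L_{4h}}&\le C(\sqrt s\,\rho^{1/5}+\Gamma).\label{eq:spread}
\end{align}
\end{lemma}
\begin{proof}
Consider the random seminorm $\phi(\x)=\sup_{\bu\in\Sigma_k}|\ip\x{VZ\bu}|$ on $\R^m$. Let $s\le t\le r$, and let $Q$ be a fixed set of at most $e^{7t}$ points of the unit ball. For $\x\in Q$ and $\bu\in\NN$, the vector $V^\top\x\odot Z\bu$ has independent centered coordinates, whose second moments sum to at most $1$. Apply~\eqref{eq:net} and Lemma~\ref{lem:bulk} with $q=4h$. Then use~\eqref{eq:Wt} and~\eqref{eq:split}, with $V$ in place of $U$ and $a=t$. Since $\sqrt t\le t^{1/3}r^{1/6}$, we obtain
\begin{equation}\label{eq:finite}
\Big\|\max_{\x\in Q}\phi(\x)\Big\|_{L_{4h}}\le C(t^{1/3}r^{1/6}+\Gamma).
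\end{equation}
Taking $t=r$, and a $1/2$-net of the unit sphere for $Q$, proves~\eqref{eq:norm}.

The supremum in~\eqref{eq:spread} equals $\sup_T\phi$, where $T=\{U\bv:\|\bv\|\le1,\ |\supp(\bv)|\le s\}$ is a subset of the unit ball. Put $t_0=s\rho^{1/10}\in[s,r]$. For a standard Gaussian vector $\g$, the coordinates of $U^\top\g$ have variances at most $1$ that sum to at most $r$. By H\"older's inequality,
\[
\E\sup_{\x\in T}\ip\g\x=\E\|U^\top\g\|_{s,2}\le s^{9/20}\big(\E\|U^\top\g\|_{20}^{20}\big)^{1/20}\le Cs^{9/20}r^{1/20}=C\sqrt{t_0}.
\]
Let $t_j=4^jt_0$, and let $b\ge0$ be the largest integer with $t_b\le r$. By Sudakov's inequality, for $0\le j\le b$ there is a $C_12^{-j}$-net $T_j\subset T$ with $|T_j|\le e^{t_j}$. For $\x\in T$, choose nearest points $\x_j\in T_j$, and write
\[
\x=\x_0+\sum_{j=1}^b(\x_j-\x_{j-1})+(\x-\x_b).
\]
The $j$th increment has norm at most $3C_12^{-j}$ and ranges over at most $e^{2t_j}$ vectors. We apply~\eqref{eq:finite} with $t=t_0$ to $\x_0$, and with $t=t_j$ to the rescaled $j$th increment. For the remainder we use~\eqref{eq:norm}. Thus
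\[
\Big\|\sup_T\phi\Big\|_{L_{4h}}\le C\sum_{j=0}^b2^{-j}\big(t_j^{1/3}r^{1/6}+\Gamma\big)+C2^{-b}(\sqrt r+\Gamma)\le C'\big(t_0^{1/3}r^{1/6}+\Gamma\big).
\]
Here we used $2^{-j}t_j^{1/3}=2^{-j/3}t_0^{1/3}$ and $2^{-b}\sqrt r\le2\sqrt{t_0}\le2t_0^{1/3}r^{1/6}$. Since $t_0^{1/3}r^{1/6}=\sqrt s\,\rho^{1/5}$, this is~\eqref{eq:spread}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:head}]
First let $A=U^\top V$. Use~\eqref{eq:split} with $\x=VZ'\bu$, $a=s$, and $t=s\rho^{2/5}$. For this choice, $s\,r^{1/6}t^{-2/3}=\sqrt s\,\rho^{-1/10}$. Therefore
\[
H(U^\top V)\le\sqrt s\,\rho^{-1/10}\sup_{\bu\in\Sigma_k}\|VZ'\bu\|+W_t\sup_{\bu\in\Sigma_k}\|U^\top VZ'\bu\|_{s,2}.
\]
By Lemma~\ref{lem:spread}, inequality~\eqref{eq:Wt}, and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:isometry}
\|H(U^\top V)\|_{L_{2h}}\le C\sqrt s\,\rho^{-1/10}(\sqrt{s\rho}+\Gamma)+C(\sqrt s\,\rho^{1/5}+\Gamma)^2\le C'(s\rho^{2/5}+\Gamma^2).
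\end{equation}
No independence between $Z$ and $Z'$ was used.

For general $A$, take a singular value decomposition $A=\sum_j\sigma_j\mathbf a_j\mathbf b_j^\top$. Then
\[
A=\int_0^{\|A\|}A_\lambda\,d\lambda,\qquad A_\lambda=\sum_{j:\,\sigma_j>\lambda}\mathbf a_j\mathbf b_j^\top.
\]
Each $A_\lambda$ has the form $U^\top V$ and rank at most $\|A\|_F^2/\lambda^2$. So~\eqref{eq:isometry} applies to it with $r=s+\|A\|_F^2/\lambda^2$. As $A\mapsto\|H(A)\|_{L_{2h}}$ is a seminorm,
\begin{align*}
\|H(A)\|_{L_{2h}}&\le C\int_0^{\|A\|}\big(s+\Gamma^2+s^{3/5}\|A\|_F^{4/5}\lambda^{-4/5}\big)\,d\lambda\\
&=C\|A\|(s+\Gamma^2)+5C\big(\|A\|_F\sqrt s\big)^{4/5}\big(\|A\|s\big)^{1/5}.
\end{align*}
The inequality $x^{4/5}y^{1/5}\le x+y$ finishes the proof.
\end{proof}

\section{Missing Details from Section~\ref{sec:had}}\label{app:had}

\begin{proof}[Proof of Lemma~\ref{lem:chaos}]
For martingale differences $d_j$ and $q\ge2$, the inequality of \citet{R09} states that $\|\sum_jd_j\|_{L_q}^2\le(q-1)\sum_j\|d_j\|_{L_q}^2$. Group the monomials by their largest index to write $y=\sum_j\xi_jy_j$. Here $y_j$ is multilinear and homogeneous of degree $\ell-1$ in $\xi_1,\dots,\xi_{j-1}$. Then $\|y\|_{L_{24}}^2\le23\kappa^2\sum_j\|y_j\|_{L_{24}}^2$. The coefficients of the $y_j$ partition those of $y$, so the first claim follows by induction from the trivial case of degree $0$.

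For the second claim, view $\supp(\bu)$ as an $\ell$-uniform hypergraph with at most $k$ edges. Consider any subhypergraph with $k'\ge1$ edges and $v$ nonisolated vertices. Since $k'\le\binom v\ell\le(ev/\ell)^\ell$, the average degree of these vertices is
\[
\ell k'/v\le e(k')^{1-1/\ell}\le ek^{1-1/\ell}.
\]
Repeatedly choose a vertex of smallest positive degree and delete the edges containing it. This produces vertices $j_1,\dots,j_m$ and a partition of the edges into classes $\mathcal E_1,\dots,\mathcal E_m$, each of size at most $ek^{1-1/\ell}$. Every edge in $\mathcal E_a$ contains $j_a$ and avoids $j_1,\dots,j_{a-1}$.

Reveal first the variables at vertices that were never chosen, and then $\xi_{j_m},\dots,\xi_{j_1}$. In this order, the sums $d_a=\sum_{S\in\mathcal E_a}u_S\prod_{j\in S}\xi_j$ are martingale differences. By the Cauchy-Schwarz inequality,
\[
d_a^2\le\sigma^2\sum_{S\in\mathcal E_a}u_S^2,\qquad\text{where }\sigma^2=e\tau^{2\ell}k^{1-1/\ell}.
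\]
Hoeffding's lemma, applied conditionally, gives $\E e^{\lambda y}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. With an independent standard Gaussian variable $g$, we conclude that
\[
\E e^{y^2/(4\sigma^2)}=\E e^{gy/(\sqrt2\sigma)}\le\E e^{g^2/4}=\sqrt2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $Z=R^{(\ell)}$ and $Q=Z^\top Z/r$. Under $(k,\eps)$-RIP, every principal submatrix of $Q-\mathbb I_N$ of size at most $k$ has norm at most $3\eps$. Fix a column index $S_0$. If $Q_{S_0S}\ge\gamma>0$ for $a$ indices $S\ne S_0$, where $1\le a\le k-1$, then one of these submatrices has a column of norm at least $\gamma\sqrt a$. So RIP fails if $\gamma\sqrt a>3\eps$.

For $S\ne S_0$, the entry $Q_{S_0S}$ is an average of $r$ independent uniform signs. These entries are pairwise independent, since distinct nontrivial characters of $\{-1,1\}^d$ are pairwise independent. By the Paley-Zygmund inequality and symmetry, a sum of $b$ signs is at least $\sqrt b/2$ with probability at least $3/32\ge e^{-3}$. For an integer $1\le m\le r$, split the $r$ signs into $m$ blocks, each of size at least $r/(2m)$. This gives
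\begin{equation}\label{eq:binomial}
\Pr\Big[Q_{S_0S}\ge\tfrac13\sqrt{m/r}\Big]\ge e^{-3m}.
\end{equation}

(i) Take $m=\min\{r,\lceil\frac13\log(eN/k)\rceil\}$, and let $Y$ count the indices $S\ne S_0$ for which the event in~\eqref{eq:binomial} occurs. Its mean satisfies $\mu\ge e^{-4}k(N-1)/N\ge e^{-4}k/2$. Pairwise independence gives $\E Y^2\le\mu^2+\mu$. By the Paley-Zygmund inequality, $Y\ge\mu/2$ with probability bounded below by an absolute constant. On this event, $a=\min\{Y,k-1\}$ is at least $1$ and at least $c_1k$. If $m=r$, then $\frac13\sqrt{am/r}\ge\frac13>3\eps$. Otherwise $\frac13\sqrt{am/r}\ge c_2\sqrt{s_0/r}>3\eps$, provided $c$ is small enough. In both cases RIP fails.

(ii) Taking $m=\lceil144\eps^2r\rceil\le r$ and $a=1$ shows that $\delta_*\ge\exp(-C\eps^2r)$. If $k\le\ell$, this proves the claim, since then $\eps^2\le\ell\min\{\eps^2,\eps/k^{1-1/\ell}\}$.

Now suppose $k\ge\ell+1$. Let $v\le d$ be the largest integer with $k'=\binom v\ell\le k$. Then $k'\ge2$. Also $k\le(\ell+1)k'$, because either $v=d$ or $k<\binom{v+1}\ell\le(\ell+1)k'$. From $\binom v\ell\ge(v/\ell)^\ell$ we get $v\le\ell(k')^{1/\ell}$. Let $\bu\in\Sigma_k$ equal $1/\sqrt{k'}$ on the $\ell$-element subsets of $[v]$ and $0$ elsewhere. Put $b=\lceil10\eps r/k'\rceil$. As $\eps r\ge k'$, we have $b\le11\eps r/k'\le r$.

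With probability $2^{-vb}$, the first $b$ rows of $R$ equal $1$ on $[v]$. Each of these rows then contributes $k'$ to $\|Z\bu\|^2$. By Lemma~\ref{lem:chaos}, $\E\ip{\z_i}\bu^4\le5^{4\ell}$. So by Chebyshev's inequality, the other rows, which are independent of the first $b$, contribute at least $r-b-\eps r$ with probability at least $1/2$. When both events occur,
\[
\|Z\bu\|^2\ge r+b(k'-1)-\eps r\ge(1+4\eps)r>(1+\eps)^2r.
\]
Thus $\delta_*\ge2^{-2vb}$, and $vb\le11\ell(\ell+1)\eps r/k^{1-1/\ell}$. Taking the larger of the two lower bounds on $\delta_*$ proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subg}]
Let $\pi=\delta/(pd)$, and consider one entry $\xi=R_{ij}$. We have $\|\xi\|_{L_{24}}\le C_1\beta$ and $\Pr[|\xi|>\tau]\le\pi$. Using auxiliary randomness, independent for different entries, enlarge $\{|\xi|>\tau\}$ to an event $E$ of probability exactly $\pi$. Let $b=(\E[\xi^2\mid E])^{1/2}$. Jensen's inequality gives $e^{b^2/\beta^2}\le2/\pi$, so $b\le\tau$.

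On $E$, replace $\xi$ by a variable with values $\pm b$ and conditional mean $\E[\xi\mid E]$. This is possible because $|\E[\xi\mid E]|\le b$. The new entry is centered, has unit variance, and is bounded by $\tau$. By Jensen's inequality, its $24$th moment has not increased. The new entries are independent, so Theorem~\ref{thm:main} applies to the modified matrix. That matrix equals $R$ with probability at least $1-\delta$.
\end{proof}

\end{document}
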